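# A Sharp Limit on the Number of Estimable Stages for Recurrent Events Data under Competing Risks, Frailty and Bounded Follow-up

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This work is motivated by Li's (2014) stage-by-stage analysis of recurrent shunt thrombosis, which reports root-$n$ inference for the cumulative incidence function of the $j$th gap time. We determine how well this function can be estimated when follow-up ends at a fixed time $\tau$ and the independent censoring time has at least polynomial mass near $\tau$. Given a frailty of unspecified distribution, the stages are assumed independent, with constant cause-specific hazards whose sum is at least a fixed $a>0$.

Every stage is then identifiable. However, with $n$ patients, uniformly consistent estimation at stage $j$ is possible if and only if $(J_n-j)/J_n^{1/3}\to\infty$, where $J_n=(a\tau\log n/\pi)^{1/2}$. We obtain the minimax risk at all stages $j\ge2$ up to powers of $\log n$. At a fixed stage it is $\exp\{-2J_n+O(\log\log n)\}$. If a patient's total hazard is the same at all stages, the results hold with $\pi$ replaced by 1. In that model, estimators that discard the recurrences after stage $j$, as Li's do, need $n^{\pi+o(1)}$ patients to match the accuracy attainable with $n$.

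***Keywords***: Competing risks; Cumulative incidence function; Frailty; Gap times; Incomplete polynomials; Induced dependent censoring; Minimax lower bound

# Chapter 1 Introduction

## 1.1 Motivation and Model Description

Li (2014) studied dialysis patients with repeated shunt thrombosis, each episode being acute or non-acute, and compared the distributions of successive gap times. We ask how accurately such an analysis can be carried out, and for how many recurrences.

Write $T_j$ for the $j$th gap time, $\Delta_j\in\{1,2\}$ for its cause, and $Y_j=T_1+\cdots+T_j$. Let $N(y)$ count the recurrences up to time $y$. Each patient has an unobserved array $W=(\lambda_{ik})$ of nonnegative hazards. Given $W$, the stages are independent and

$$\Pr(T_i\in dt,\ \Delta_i=k\mid W)=\lambda_{ik}e^{-\lambda_it}\,dt,\qquad \lambda_i=\lambda_{i1}+\lambda_{i2}\ge a. \tag{1}$$

We fix an integer $p\ge0$ and require $E\lambda_i^p\le3a^p$ for all $i$. The choice $p=0$ imposes nothing, while larger $p$ shows that the results do not depend on infinite frailty moments. The law of $W$ is otherwise arbitrary.

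We call this the *correlated frailty model*. The *shared frailty model* is the submodel with $\lambda_1=\lambda_2=\cdots$, in which the division between causes may still change with the stage. Li's simulation with independent stages belongs to both models, with $a=5/4$.

## 1.2 Quantities of Interest

The main target is the cumulative incidence function (CIF)

$$F_k^{(j)}(t)=\Pr(T_j\le t,\ \Delta_j=k),\qquad j\ge2.$$

We allow $t=\infty$, since Li's conditional analysis requires $\Pr(\Delta_j=k)$. We also treat the survival function $S^{(j)}(t)=\Pr(T_j>t)$ and the cumulative cause-specific hazard $\Lambda_k^{(j)}(t)=\int_0^tF_k^{(j)}(du)/S^{(j)}(u)$.

## 1.3 Observed Data and Challenges for Inference

There are $n$ independent, identically distributed patients. The censoring time $C$ is observed and is independent of the recurrence process. For some $c_0>0$ and $\beta\ge0$,

$$\Pr(C\le\tau)=1,\qquad \Pr(C\ge\tau-x)\ge c_0x^\beta\quad(0<x\le\tau). \tag{2}$$

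This covers both $C\equiv\tau$ and uniform censoring.

Inverse probability of censoring weighting (IPCW) cannot restore events after $\tau$. For example, when $C\equiv\tau$, Li's CIF estimator is the sample proportion of $\{T_j\le t,\Delta_j=k,Y_j\le\tau\}$. Under (1) it is inconsistent whenever $j\ge2$ and $F_k^{(j)}(t)>0$. Conditions (a)–(d) in Li's appendix can be met in this example, so they do not by themselves ensure consistency.

Model (1) restores identifiability through analytic continuation. To measure how much it helps, we consider three settings, each with its own constant $J_n$.

| Setting | Frailty | Data used, besides $C$ | $J_n$ |
|---|---|---|---|
| I | correlated | all observed recurrences | $(a\tau\log n/\pi)^{1/2}$ |
| II | shared | observed recurrences up to the $j$th | $(a\tau\log n/\pi)^{1/2}$ |
| III | shared | all observed recurrences | $(a\tau\log n)^{1/2}$ |

All of Li's stage-$j$ estimators use only the data of Setting II.

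## 1.4 Outline of the Paper

Chapter 2 discusses earlier work. Chapter 3 defines the estimators. Chapter 4 states the matching upper and lower bounds and their consequences for testing. Chapter 5 concludes, and the Appendix contains the proofs.

# Chapter 2 Literature Review

## 2.1 Analysis of Gap Times under Bounded Follow-up

Wang & Wells (1998) and Lin et al. (1999) developed weighted estimators for successive gap times, and van der Laan et al. (2002) obtained locally efficient ones. Li (2014) extended the weighting approach to competing risks.

It is well known that later marginal distributions are not nonparametrically identifiable when follow-up is too short. Schaubel & Cai (2004) therefore conditioned on the previous event occurring early. Wang & Chang (1999) instead assumed that all stages have the same distribution, which rules out comparisons between stages. Abu-Libdeh et al. (1990) used a multitype mixed Poisson model with parametric frailty. Model (1) leaves the frailty law unspecified and lets the stages differ.

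## 2.2 Analysis of Mixtures and Extrapolation

The closest mathematical results come from other fields.

Brown & Grabovsky (2024) showed that a completely monotone function known to precision $\epsilon$ on $[0,1]$ is determined at $x>1$ to precision $\epsilon^{(2/\pi)\arcsin(1/x)+o(1)}$. The same harmonic measure produces our constant $\pi$.

Wu & Yang (2019) obtained rates of the form $\exp(-c\sqrt{\log n})$ for support size estimation, with $c$ determined up to a constant factor. Ali (2026) used Chebyshev polynomials to find a sharp exponent for latent proportions in bivariate Poisson mixtures.

Our reduction to a modulus of continuity and its dual follows Donoho & Liu (1991) and Polyanskiy & Wu (2019). The use of the three-lines theorem for generating functions comes from Polyanskiy et al. (2017).

The threshold in $j$ is an analogue of the theorem of Lorentz (1977) on incomplete polynomials. Polynomials of degree $d\to\infty$ that are uniformly bounded on $[0,1]$ and vanish to order $\theta d$ at zero must tend to zero on $[0,\theta^2)$. In our problem, the probability of observing stage $j$ vanishes to order $j$ as the hazard tends to zero.

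We have found no earlier minimax result for later gap times in these frailty models, and no earlier threshold for the number of estimable stages.

# Chapter 3 The Proposed Marginal Estimators

## 3.1 A Mixture Representation

Let $g_j(y;\lambda)=\lambda^jy^{j-1}e^{-\lambda y}/(j-1)!$ be the Erlang density, and put $\Theta=(T_1,\ldots,T_j)/Y_j$. Given $W$, the causes are independent of the gaps. Changing variables in (1) shows that, given $(W,\Theta,\Delta_j)$, the time $Y_j$ has density $g_j(\cdot\,;\bar\lambda)$, where

$$\bar\lambda=\sum_{i\le j}\Theta_i\lambda_i\ge a.$$

Define $\mu_{r,k}(d\lambda)=\Pr(\bar\lambda\in d\lambda,\ \Theta_j\le r,\ \Delta_j=k)$. Then, for any $\sigma>0$,

$$F_k^{(j)}(t)=\Pr(Y_j\le\sigma,T_j\le t,\Delta_j=k)+\int_\sigma^\infty\!\!\int g_j(y;\lambda)\,\mu_{t/y,k}(d\lambda)\,dy. \tag{3}$$

Thus only one-dimensional mixtures have to be extrapolated, whatever the stage.

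## 3.2 Estimation of the Marginal Functions

Put $\sigma=\tau(1-1/J_n)$, and let $\mathbb P_n$ be the empirical distribution of the patients with $C\ge\sigma$. Let $\mathcal A$ consist of the events

$$\{Y_j\le y,\ T_j\le u,\ T_j\le rY_j,\ \Delta_j=k\},\qquad y\le\sigma,\quad u,r>0,\quad k=1,2.$$

In Setting III, add the events $\{N(\sigma)=m,\ T_j\le rY_j,\ \Delta_j=k\}$ for $m\ge j$.

Choose a law $\hat P$ in the model that minimizes $\sup_{A\in\mathcal A}|\hat P(A)-\mathbb P_n(A)|$ to within $1/n$. Choosing it from a fixed countable dense subset ensures measurability. The estimators $\hat F_k^{(j)}$, $\hat S^{(j)}$ and $\hat\Lambda_k^{(j)}$ are the marginal functions of $\hat P$. They depend on the censoring law only through $\tau$.

# Chapter 4 Minimax Theory and Limits of Inference

Throughout, (1) and (2) hold. The constants $a,\tau,p$, the law of $C$ and the time $t\in(0,\tau]\cup\{\infty\}$ are fixed. In each setting, let

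$$R_n(j)=\inf_{\tilde F}\ \sup_P\ E_P\big|\tilde F-F_1^{(j)}(t)\big|,$$

where $P$ ranges over the model and $\tilde F$ over all estimators based on the permitted data.

## 4.1 Minimax Risk at Each Stage

Define

$$\Psi(x,j)=2\sqrt{x(x-j)}-2j\,\operatorname{artanh}\sqrt{1-j/x}\quad(j\le x),\qquad \Psi(x,j)=0\quad(j>x).$$

**Theorem 1.** *In each of Settings I–III, uniformly in $j\ge2$,*

$$\log R_n(j)=-\Psi(J_n,j)+O(\log\log n).$$

*The estimator of Section 3.2 attains the upper bound, even when its error is measured by the supremum over $t\in(0,\infty]$ and both causes.*

For fixed $j$ the risk is $\exp\{-2J_n+O(\log\log n)\}$, which is slower than every power of $n$. This already applies to the second gap time and to arbitrarily small $t$. The lower bound also holds in every larger model, including those with unspecified baseline hazards.

## 4.2 The Number of Estimable Stages

**Theorem 2.** *In each of Settings I–III, let $j_n\ge2$ and $z_n=(J_n-j_n)/J_n^{1/3}$.*

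*(a) $R_n(j_n)\to0$ if and only if $z_n\to\infty$.*

*(b) If $z_n\to-\infty$, then $\liminf R_n(j_n)\ge(1-e^{-at})/2$. For $t=\infty$ the risk tends to $1/2$, which is the risk of the constant estimator $1/2$.*

The threshold is not caused by a shortage of observed events. For $j\le3J_n$, every law in the model satisfies

$$\Pr(Y_j\le C)\ge\Pr(C\ge\tau/2)\,e^{-a\tau/2}(a\tau/2)^j/j!=n^{-o(1)}.$$

Hence $n^{1-o(1)}$ complete $j$th gap times are observed at stages where no estimator is uniformly consistent.

The theorems also give the value of later recurrences under shared frailty. At a fixed stage, the sample size needed for risk $\epsilon\to0$ satisfies $\log n\sim\log^2(1/\epsilon)/(4a\tau)$ in Setting III. In Setting II the right side is multiplied by $\pi$. Discarding later recurrences therefore raises the required sample size to the power $\pi+o(1)$.

## 4.3 The Survival and Cumulative Cause-specific Hazard Functions

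**Corollary 1.** *In Setting I with $0<t\le\tau$, the risk formula of Theorem 1 and Theorem 2(a) also hold for $S^{(j)}(t)$. They hold for $\Lambda_1^{(j)}(t)$ when the model is restricted by $S^{(j)}(t)\ge s_0$, for a fixed $s_0\in(0,e^{-at}]$.*

## 4.4 Hypothesis Testing

Li's Test 1 compares two stages, for example through $H_0:F_1^{(1)}(t)=F_1^{(j)}(t)$. Li's Test 3 concerns $H_0:F_{1|1}^{(j)}(t)=F_{1|2}^{(j)}(t)$, where $F_{k|l}^{(j)}$ is the CIF given $\Delta_{j-1}=l$.

**Corollary 2.** *In each of Settings I–III, suppose $j=j_n$ and $z_n\to-\infty$. Any level-$\alpha$ test of either hypothesis has power at most $\alpha+o(1)$ against some sequence of laws in the model. Under these laws the two CIFs differ by at least $(1-e^{-at})/2-o(1)$ for Test 1, and by at least $1-e^{-at}-o(1)$ for Test 3.*

# Chapter 5 Conclusions

Under bounded follow-up, the frailty model (1) identifies every stage but allows uniformly consistent marginal analysis of only about $J_n$ stages. We have determined this number, the width of the transition, and the risk at each stage up to logarithmic factors.

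The results are worst-case limits with $a\tau$ fixed, and they are not numerical guidance for a study of moderate size. The lower bounds allow any fixed frailty moment to be bounded, but they do not cover uniformly bounded hazards. That case, and an efficient algorithm for the estimator, are topics for further work.

# APPENDIX

## Appendix A Upper and Lower Bounds

Rescale time so that $a=1$, and write $J=J_n$. We call Settings I and II the *Erlang case* and Setting III the *Poisson case*. Positive constants $c,K$ may change between occurrences and never depend on $j$ or on the law of the process. The sample size is always sufficiently large.

For $0\le j\le x$, differentiation gives $\Psi(x,0)=2x$ and

$$\Psi(x,j)=\int_j^x\log\rho_x(u)\,du,\qquad \rho_x(u)=\frac{1+\sqrt{1-u/x}}{1-\sqrt{1-u/x}}\le\frac{4x}{u}, \tag{A1}$$

$$0\le\partial_x\Psi\le2,\qquad \tfrac43(x-j)^{3/2}x^{-1/2}\le\Psi(x,j)\le2(x-j). \tag{A2}$$

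## Appendix A.1 Proof of the Upper Bound

**Lemma 1.** *Fix $K_1$ and put $\delta=J^{K_1}n^{-1/2}$. There is a number $M=J-K\log J$ with the following property. Let $1\le j<M$, let $\mu$ be a signed measure on $[1,\infty)$ of total variation at most 1, and put $f(y)=\int g_j(y;\lambda)\,d\mu$. Assume that*

- *in the Erlang case, $|\int_0^yf|\le\delta$ for all $y\le\sigma$;*
- *in the Poisson case, $v_m=\int e^{-\lambda\sigma}(\lambda\sigma)^m/m!\,d\mu$ satisfies $|v_m|\le\delta$ for all $m\ge j$.*

*Then, for $y>\sigma$,*

$$|f(y)|\le4e^{-\Psi(M,j)}g_j(y;j/M)+n^{-1/3}I(y\le2\sigma).$$

*Proof.* Let $h(s)=\int\lambda^je^{-\lambda s}d\mu$, so that $f(y)=y^{j-1}h(y)/(j-1)!$. For $\Re w>0$ define

$$s(w)=\frac{M-j}{w}+\frac{j}{1+w},\qquad X(w)=e^{j+(M-j)/w}(1+w)^{-2j}h(s(w)).$$

We have $\Re s\ge(M-j)\Re(1/w)+j/|1+w|^2$. Since $\lambda\ge1$ and $\lambda^je^{-\lambda j/x}\le x^je^{-j}$ for $x>0$, it follows that $|X|\le1$.

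Put $x_1=M/\sigma$ in the Erlang case and $x_1=M/\{2\sigma(1-1/J)\}$ in the Poisson case. Steps 1 and 2 show that

$$|X(w)|\le4e^{-Mw}\qquad(0<w\le x_1). \tag{A3}$$

*Step 1: the Erlang case.* The function $F(s)=\int_0^sf$ is holomorphic for $\Re s>0$, and integration along a ray gives $|F(s)|\le(|s|/\Re s)^j$. For $0<y\le\sigma$, the function $z\mapsto F(y+yz)$ is therefore bounded by $2^j$ on $|z|\le1/2$.

Its Taylor polynomial of degree $d=\lceil j+\log_2(1/\delta)\rceil=O(J^2)$ has error at most $\delta$ on $|z|\le1/4$. This polynomial is thus bounded by $2\delta$ on $[-1/4,0]$. Markov's inequality, $\max_B|Q'|\le2d^2\max_B|Q|/|B|$ for a polynomial $Q$ of degree $d$ on an interval $B$, gives

$$|yf(y)|\le16d^2\delta.$$

For real $w\ge x_1$ we have $s(w)\le\sigma$ and $s(w)(1+w)^2\ge j$. Hence

$$|X(w)|\le e^{\sigma+j}(j-1)!\,j^{-j}\,|sf(s)|\le e^{-L},\qquad L=\tfrac12\log n-K\log J.$$

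Apply the three-lines theorem to $X(x_1\sin\theta)$ on $0<\Re\theta<\pi/2$. The right boundary is mapped onto $[x_1,\infty)$. For $0<w\le x_1$ we obtain

$$|X(w)|\le e^{-(2L/\pi)\arcsin(w/x_1)}\le e^{-2Lw/(\pi x_1)}.$$

This proves (A3) provided $M^2\le2\sigma L/\pi=J^2-O(J)$.

*Step 2: the Poisson case.* For $|1-s/\sigma|<1$,

$$\sigma^jh(s)=\sum_{m\ge j}\frac{m!}{(m-j)!}(1-s/\sigma)^{m-j}v_m.$$

If $\Re(1/s)\ge x_1/M$, then $|s|^2\le2\sigma(1-1/J)\Re s$, and so $1-|1-s/\sigma|\ge\Re s/(J\sigma)$. Summing the series in absolute value gives

$$|h(s)|\le\delta\sigma\,j!\,(J/\Re s)^{j+1}. \tag{A4}$$

Let $\Re w=x_1$. The disc $\{z:\Re(1/z)\ge x_1\}$ contains $1/w$ and $1/(1+w)$, and hence their convex combination $s(w)/M$. So (A4) applies. Using $\Re s\ge j/|1+w|^2$, we get

$$|X(w)|\le K\delta J^{j+1}|1+w|^2\le e^{-L}|1+w/x_1|^2,\qquad L=\tfrac12\log n-KJ\log J.$$

The three-lines theorem for $X(w)(1+w/x_1)^{-2}$ gives $|X(w)|\le4e^{-Lw/x_1}$ on $(0,x_1]$. This proves (A3) provided $M^2\le2\sigma(1-1/J)L=J^2-O(J\log J)$. In both cases $M=J-K\log J$ is admissible for a large enough $K$.

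*Step 3: conclusion.* The range $\sigma<y\le M/x_1$ occurs only in the Poisson case, and there (A4) gives $|f(y)|\le n^{-1/3}$.

Let $y>M/x_1$. On $(0,\infty)$ the function $s$ decreases from infinity, and $s(x_1)\le M/x_1$. Thus $y=s(w)$ for some $w\in(0,x_1)$. Define

$$\chi(u)=2j\log(1+u)-y(1-u^2)-2Mu.$$

Substitution gives $\chi(w)=2j\log(1+w)-j-(M-j)/w-Mw$, so (A3) reads $|h(y)|\le4e^{\chi(w)}$. Since $\chi'(u)=2u\{y-s(u)\}$, the point $w$ minimizes $\chi$ on $(0,\infty)$. Therefore

$$\chi(w)\le\chi\big(\sqrt{1-j/M}\big)=j\log(j/M)-yj/M-\Psi(M,j).$$

Multiplying the bound on $h(y)$ by $y^{j-1}/(j-1)!$ completes the proof. ∎

The class $\mathcal A$ has Vapnik–Chervonenkis dimension at most an absolute constant $V_0$. With $m$ observations, its maximal empirical deviation exceeds $x$ with probability at most $8(m+1)^{V_0}e^{-mx^2/32}$ (Devroye et al., 1996, Chapters 12–13). By (2) and the binomial Chernoff bound, at least $cnJ^{-\beta}$ patients have $C\ge\sigma$, except with probability $O(1/n)$. Hence, for some $K_1$, with probability $1-O(1/n)$,

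$$\sup_{A\in\mathcal A}|\hat P(A)-P(A)|\le\delta.$$

On this event Lemma 1 applies to $(\hat\mu_{r,k}-\mu_{r,k})/2$ for every $r$ and $k$, where $\hat\mu_{r,k}$ is computed under $\hat P$. In the Poisson case this uses the fact that, given a shared frailty, $(\Theta,\Delta_j)$ is independent of $(Y_j,Y_{j+1},\ldots)$.

Take $r=t/y$ for each $y$ in (3) and integrate. Since $e^{-\Psi(M,j)}\ge e^{-2J}=n^{-o(1)}$, the terms that are powers of $n$ are negligible. We conclude that

$$E\sup_{t,k}\big|\hat F_k^{(j)}(t)-F_k^{(j)}(t)\big|\le9e^{-\Psi(M,j)}. \tag{A5}$$

This is trivially true for $j\ge M$ as well.

## Appendix A.2 Reduction of the Lower Bound

Let $q(\lambda)=1-e^{-\lambda t}$, with $q\equiv1$ when $t=\infty$. For $j\ge1$ we use the following notation.

| | Erlang case | Poisson case |
|---|---|---|
| Statistic $V$ and its range when $Y_j\le\tau$ | $Y_j\in(0,\tau]$ | $N(\tau)\in\{j,j+1,\ldots\}$ |
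| Density $f_\lambda(v)$ | $g_j(v;\lambda)$ | $e^{-\lambda\tau}(\lambda\tau)^v/v!$ |
| Reference law $\nu$ on $[1,\infty)$ | unit mass at 1 | $(p+1)\lambda^{-p-2}d\lambda$ |
| Growth function $\gamma(w)$ | $\max\{\Re(w^2),0\}$ | $2(\Re w)^2$ |

Write $f_\mu=\int f_\lambda\,d\mu$ and $\|f\|_*^2=\int|f|^2/f_\nu$, integrating or summing over the stated range. With $\delta_0=1/(J\sqrt n)$, define

$$\omega_j=\sup\Big\{\int q\,d\mu:\ \int\lambda^p\,d|\mu|\le1,\ \|f_\mu\|_*\le\delta_0\Big\},$$

where $\mu$ ranges over finitely supported signed measures on $[1,\infty)$.

**Lemma 2.** *Uniformly in $j\ge2$, $R_n(j)\ge\{1-o(1)\}\,\omega_j/2$.*

*Proof.* Take a feasible $\mu$ and put $\eta=1/J$. Complete $\eta\nu+(1-\eta)|\mu|$ to a probability measure $\kappa$ by adding mass at 1. Its $p$th moment is at most $\eta(p+1)+2\le3$.

For $e\in\{-1,0,1\}$, let $(\lambda,\zeta)\in[1,\infty)\times\{-1,1\}$ have the law

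$$P_e(d\lambda,\zeta)=\tfrac12\{\kappa(d\lambda)+e(1-\eta)\zeta\,\mu(d\lambda)\}.$$

At stage $j$ use the hazards $(\lambda,0)$ if $\zeta=1$ and $(0,\lambda)$ otherwise. At all other stages use $(\lambda/2,\lambda/2)$, except that in Setting I the stages after $j$ use $(1/2,1/2)$.

We may reveal the permitted record on all of $[0,\tau]$. Its likelihood ratio under $P_e$ relative to $P_0$ is

$$1+e(1-\eta)\,I(Y_j\le\tau)\,\zeta f_\mu(V)/f_\kappa(V). \tag{A6}$$

Since $f_\kappa\ge\eta f_\nu$, the chi-square divergence is at most $\delta_0^2/\eta=1/(nJ)$. For $n$ patients it is at most $e^{1/J}-1$, so the total variation distances between the three sample laws tend to zero.

The CIFs under $P_1$ and $P_{-1}$ differ by $(1-\eta)\int q\,d\mu$. The larger of the two risks is at least half this difference, multiplied by one minus the total variation distance. ∎

We next pass to the dual problem. For $\Re w\ge0$ and $\lambda=1-w^2$,

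$$\|f_\lambda\|_*\le K|\lambda|^j|1+w|^{2p+2}e^{\tau\gamma(w)}. \tag{A7}$$

In the Erlang case this follows from $f_\lambda(y)/f_1(y)=\lambda^je^{w^2y}$.

In the Poisson case, for $m\ge p+2$,

$$f_\nu(m)=\frac{(p+1)\tau^{p+1}}{m!}\int_\tau^\infty x^{m-p-2}e^{-x}dx\ge cm^{-p-2}.$$

Decreasing $c$ makes the last bound valid for all $m\ge1$. Write $m=j+i$, and use $m!\ge j!\,i!$ and $m\le j(1+i)$. Then

$$\|f_\lambda\|_*\le K\sum_{m\ge j}m^{p+1}|f_\lambda(m)|\le K|\lambda|^j(1+|\lambda|)^{p+1}e^{\tau(|\lambda|-\Re\lambda)}.$$

Now (A7) follows from $|\lambda|\le|1+w|^2$ and $|\lambda|-\Re\lambda\le2(\Re w)^2$.

A small point mass at 1 is feasible by (A7), so $c\delta_0\le\omega_j\le1$.

Give the pairs $(\mu,f)$ the norm $\max\{\int\lambda^pd|\mu|,\ \|f\|_*/\delta_0\}$. On the subspace $f=f_\mu$, the functional $\int q\,d\mu$ has norm $\omega_j$. Extend it by the Hahn–Banach theorem and evaluate the extension at point masses. We obtain a real function $\psi$ with $\|\psi\|_*\le\omega_j/\delta_0$ such that $\Phi(\lambda)=\int\psi f_\lambda/f_\nu$ satisfies

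$$|q(\lambda)-\Phi(\lambda)|\le\omega_j\lambda^p\qquad(\lambda\ge1). \tag{A8}$$

The function $\Phi$ is entire, vanishes to order at least $j$ at zero, and satisfies $|\Phi(\lambda)|\le\omega_j\|f_\lambda\|_*/\delta_0$.

## Appendix A.3 Growth of the Dual Function

**Lemma 3.** *Let $Z$ be holomorphic on the closed right half-plane. Suppose that $|Z|\le1$ on the imaginary axis and that $|Z(w)|\le J^2\sqrt n\,|1+w|^{8J}e^{\tau\gamma(w)}$ throughout. Then*

$$|Z(w)|\le2e^{2J_+\Re w}\qquad(\Re w\ge0,\ |w|\le\sqrt J),$$

*where $J_+=J+K\log J$ does not depend on $Z$.*

*Proof.* Put $Z_1(w)=Z(w)(1+w/J^2)^{-8J}$ and $L=\frac12\log n+(16J+2)\log J$. Then $|Z_1|\le1$ on the axis, $|Z_1|\le e^{L+\tau\gamma}$ throughout, and $|Z|\le2|Z_1|$ for $|w|\le\sqrt J$.

*Poisson case.* We have $|Z_1|\le e^{2L}$ on the strip $0\le\Re w\le\sqrt{L/(2\tau)}$. The three-lines theorem gives $\log|Z_1|\le2\sqrt{2\tau L}\,\Re w$ there, and $\sqrt{2\tau L}=J+O(\log J)$.

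*Erlang case.* Put $J'=\sqrt{2\tau L/\pi}=J+O(\log J)$. On the strip $0<\Re\theta<\pi/2$, where $\Re\cos\theta>0$, define

$$w(\theta)=\frac{J'}{\tau}\frac{\sin\theta}{\sqrt{\cos\theta}},\qquad\text{so that}\qquad \tau w^2=\frac{2L}{\pi}(\sec\theta-\cos\theta).$$

If $w^2\le0$, then $\cos\theta$ is real and lies outside $(0,1)$, which is impossible in the strip. Since $w>0$ for real $\theta$, we have $\Re w>0$ throughout. Consider the subharmonic function

$$U(\theta)=\log|Z_1(w(\theta))|-\frac{2L}{\pi}\Re(\theta+\tan\theta).$$

It is bounded above, because $\tau\gamma\le(2L/\pi)\Re\sec\theta$ and $|\sec\theta-\tan\theta|=|\tan(\pi/4-\theta/2)|\le1$.

On $\Re\theta=0$, both $w$ and $\tan\theta$ are imaginary, so $U\le0$. On $\Re\theta=\pi/2$ with $\theta\ne\pi/2$, both $w^2$ and $\tan\theta$ are imaginary, so $U\le L-L=0$. The maximum principle for subharmonic functions that are bounded above permits finitely many exceptional boundary points (Ransford, 1995, Theorem 3.6.9). Hence $U\le0$ in the strip.

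Near zero, $\theta$ is an odd analytic function of $z=\tau w/J'$, with real coefficients and derivative 1 at zero. It therefore maps small $z$ with $\Re z>0$ into the strip. Moreover, $\theta+\tan\theta$ is imaginary for imaginary $z$ and has derivative $2+O(|z|^2)$. Its real part is thus at most $(2+K|z|^2)\Re z$. For $|w|\le\sqrt J$ this gives $\log|Z_1(w)|\le(2J'+K)\Re w$. ∎

Let $j\le3J$ and $b=(1-w)/(1+w)$. On the imaginary axis, $|b|=1$ and $1-w^2=|1+w|^2\ge1$. For finite $t\le\tau$ we also have $|e^{-(1-w^2)t}|\le e^{\tau\gamma(w)}$ throughout the half-plane. By (A7), (A8) and $c\delta_0\le\omega_j\le1$, Lemma 3 applies to both

$$\frac{(q-\Phi)(1-w^2)}{\omega_j(1+w)^{2p}}\qquad\text{and}\qquad\frac{\Phi(1-w^2)}{2\,b^j(1+w)^{2p}}.$$

The singularity of the second function at $w=1$ is removable. Thus, for $\Re w\ge0$ and $|w|\le\sqrt J$,

$$|(q-\Phi)(1-w^2)|\le2\omega_j|1+w|^{2p}e^{2J_+\Re w}, \tag{A9}$$

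$$|\Phi(1-w^2)|\le4|1+w|^{2p}e^{2J_+\Re w}|b|^j. \tag{A10}$$

We will also use the identity

$$-\log|b|=\operatorname{artanh}\frac{2\Re w}{1+|w|^2}. \tag{A11}$$

## Appendix A.4 Lower Bounds for the Modulus

**Lemma 4.** *Let $j\le3J$, with $j\ge2$ if $t<\infty$ and $j\ge1$ if $t=\infty$.*

*(i) If $j\le J$, then $\omega_j\ge J^{-K}e^{-\Psi(J,j)}$.*

*(ii) For each fixed $K_0$, $\omega_j$ is bounded away from zero uniformly over $j\ge J-K_0J^{1/3}$.*

*(iii) If $(j-J)/J^{1/3}\to\infty$, then $\omega_j\ge q(1)-o(1)$.*

*Proof of (i).* Let $\Gamma$ be the positively oriented boundary of the half-disc $\{\Re w>0,\ |w|<\sqrt J\}$. Put $J_*=J_++\log J$ and

$$H=-\frac1{2\pi i}\oint_\Gamma q(1-w^2)\,b^{-j}e^{-2J_*w}\frac{dw}{(1+w)^r},$$

with $r=1$ for $t=\infty$ and $r=3$ otherwise. By Cauchy's theorem we may replace $q$ by $q-\Phi$. By (A11), $|b|^{-j}\le e^{4\Re w}$ on $\Gamma$. Hence (A9) gives

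$$|H|\le KJ^{p+1/2}\omega_j. \tag{A12}$$

To bound $H$ from below, put $\ell_m(x)=(-1)^me^{-2x}\mathcal L_m(4x)$, where $\mathcal L_m$ is the Laguerre polynomial. Its generating function reads $\sum_m\ell_m(x)b^m=\frac12(1+w)e^{-2xw}$. Therefore

$$\ell_m(x)=-\frac1{2\pi i}\oint_\Gamma b^{-m-1}e^{-2xw}\frac{dw}{1+w}. \tag{A13}$$

Fix $x\ge m+1$. By the Laguerre recurrence, the ratios $r_i=\ell_i(x)/\ell_{i-1}(x)$ satisfy

$$1+r_1=4x,\qquad (i+1)(1+r_{i+1})=4x-i(1+1/r_i).$$

The function $\rho_x$ in (A1) is decreasing and satisfies $u\{1+\rho_x(u)\}=4x-u\{1+1/\rho_x(u)\}$. Induction gives $r_i\ge\rho_x(i)$ for $i\le m$. Comparing $\sum_i\log\rho_x(i)$ with its integral and using (A1), we find

$$\ell_m(x)\ge e^{-\Psi(x,m+1)}/(4ex)\qquad(x\ge m+1). \tag{A14}$$

In particular, for $x\in[J_*,J_*+1]$ and nonnegative $m\in\{j-2,j-1\}$,

$$\ell_m(x)\ge B:=cJ^{-2}e^{-\Psi(J_*,j)}.$$

If $t=\infty$, then $H=\ell_{j-1}(J_*)\ge B$.

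If $t<\infty$, let $\xi_u$ be normal with mean zero and variance $u/2$. Then

$$q(1-w^2)=b(1+w)^2\int_0^te^{-u}\,Ee^{-2\xi_uw}\,du,$$

and (A13) gives

$$H=\int_0^te^{-u}\,E\,\ell_{j-2}(J_*+\xi_u)\,du.$$

Put $D=J_*-j\ge\log J$, so that $B\ge ce^{-4D}$ by (A2). The event $0\le\xi_u\le1$ contributes at least $cB$ to the expectation. By (A14), negative contributions require $\xi_u<-D$.

We have $|\ell_m(x)|\le1$ for $x\ge0$ (Szegő, 1975, (7.21.3)). For $x<0$, the expansion $\mathcal L_m(-y)=\sum_i\binom mi y^i/i!$ gives $|\ell_m(x)|\le2^me^{6|x|}$. In both cases $|\ell_{j-2}(J_*+\xi_u)|\le e^{7|\xi_u|}$. By the Cauchy–Schwarz inequality, the negative contribution is at most

$$E\{e^{7|\xi_u|}I(\xi_u<-D)\}\le Ke^{-D^2/(2t)}=o(B).$$

So $H\ge cB$. Combining this with (A12) and (A2) proves (i).

*Proof of (ii).* Suppose that $\omega_j\to0$ along a sequence in the stated range. Consider the even entire functions $\phi_n(z)=\Phi(1-J^{-2/3}z^2)$.

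Since $|b|\le1$, we may replace $j$ in (A10) by the smaller number $J_+-(K_0+1)J^{1/3}$. The expansion $\log b=-2w-\frac23w^3+O(|w|^5)$ then gives, locally uniformly on $\Re z\ge0$,

$$|\phi_n(z)|\le\{4+o(1)\}\exp\big\{2(K_0+1)\Re z-\tfrac23\Re(z^3)\big\}.$$

By evenness and Montel's theorem, a subsequence converges to an entire function. By (A8) the limit equals $q(1)>0$ on the imaginary axis, and hence everywhere. This contradicts the last display for large positive $z$.

*Proof of (iii).* Write $j=J_+(1+u)$. Then $0<u\le2$ and $J_+u^{3/2}\to\infty$. On the circle $|w|^2=u/2$ we have $j/(1+|w|^2)-J_+\ge J_+u/4$. By (A10), (A11) and evenness,

$$|\Phi(1-w^2)|\le4^{p+1}\exp(-J_+u|\Re w|/2)$$

on the whole circle. The sub-mean-value inequality for $\log|\Phi(1-w^2)|$ yields

$$|\Phi(1)|\le4^{p+1}\exp\{-J_+u^{3/2}/(\pi\sqrt2)\}\to0.$$

Now apply (A8) at $\lambda=1$. ∎

## Appendix A.5 Proofs of the Theorems and Corollaries

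*Theorems 1 and 2.* The upper bounds follow from (A5) and (A2). For $j\le3J$, the lower bounds follow from Lemmas 2 and 4. Part (ii) of Lemma 4 gives both the necessity in Theorem 2(a) and the range $J<j\le3J$ of Theorem 1.

It remains to treat $j>3J$. In the Poisson case $\omega_j$ is nondecreasing in $j$, because $\|\cdot\|_*$ sums over fewer terms. So Lemma 4(iii) extends to this range. In Settings I and II the risk is at least that of Setting III. Since $3>\sqrt\pi$, their stages $j>3J$ exceed the threshold of Setting III by a fixed factor, and the Poisson construction applies.

*Corollary 1.* We have $S^{(j)}=1-F_1^{(j)}-F_2^{(j)}$. When $S^{(j)}(t)\ge s_0$, integration by parts shows that $\Lambda_1^{(j)}(t)$ is Lipschitz in the two CIFs for the supremum norm. The upper bounds follow from (A5), with $\hat P$ chosen in the restricted model for the hazard.

For the lower bounds, take the laws of $(\lambda,\zeta)$ in Lemma 2 with $q\equiv1$ and with $j$ replaced by $d=\min(j-1,\lfloor3J\rfloor)$. Give the first $d$ stages the hazards $(\lambda/2,\lambda/2)$. At stage $j$ use $(1,0)$ when $\zeta=1$. When $\zeta=-1$, use $(1+1/(p+1),0)$ for the survival function and $(0,1)$ for the hazard. All remaining stages use $(1/2,1/2)$.

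If $\zeta$ is revealed whenever $Y_d\le\tau$, the likelihood ratio is (A6) with $d$ in place of $j$. In both constructions the target is a fixed nonconstant affine function of $\Pr(\zeta=1)$, and in the second $S^{(j)}(t)=e^{-t}\ge s_0$. The risk is therefore at least $c\,\omega_d$. Lemma 4 and the inequality $\Psi(J,j-1)\le\Psi(J,j)+\log(4J)$ complete the proof.

*Corollary 2.* Use the laws constructed for Theorem 2(b), for which $\int q\,d\mu\ge q(1)-o(1)$. The sample laws under $P_0$ and $P_1$ are at total variation distance $o(1)$. The null hypothesis of Test 1 holds under $P_0$, while under $P_1$ the two CIFs differ by $\frac12(1-\eta)\int q\,d\mu$.

For Test 3, add an independent fair sign $\zeta'$ to the frailty. Let $\zeta'$ determine the cause at stage $j-1$, and let $\zeta\zeta'$ determine the cause at stage $j$. The likelihood ratio (A6) is unchanged, and the null hypothesis holds under $P_0$. Under $P_1$,

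$$F_{1|1}^{(j)}(t)-F_{1|2}^{(j)}(t)=E\{\zeta q(\lambda)\}=(1-\eta)\int q\,d\mu.$$

This completes the proofs. ∎

# References

Abu-Libdeh, H., Turnbull, B. W. & Clark, L. C. (1990). Analysis of multi-type recurrent events in longitudinal studies; application to a skin cancer prevention trial. *Biometrics* 46, 1017–1034.

Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.

Brown, H. J. & Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

Devroye, L., Györfi, L. & Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

Donoho, D. L. & Liu, R. C. (1991). Geometrizing rates of convergence, II. *Annals of Statistics* 19, 633–667.

Li, B. (2014). *Nonparametric Marginal Analysis of Recurrent Events Data under Competing Risks*. PhD dissertation, National Chiao Tung University. arXiv:1707.01822.

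Lin, D. Y., Sun, W. & Ying, Z. (1999). Nonparametric estimation of the gap time distributions for serial events with censored data. *Biometrika* 86, 59–70.

Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and results). In *Padé and Rational Approximation*, 289–302. Academic Press.

Polyanskiy, Y., Suresh, A. T. & Wu, Y. (2017). Sample complexity of population recovery. *Conference on Learning Theory*.

Polyanskiy, Y. & Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Schaubel, D. E. & Cai, J. (2004). Non-parametric estimation of gap time survival functions for ordered multivariate failure time data. *Statistics in Medicine* 23, 1885–1900.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

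van der Laan, M. J., Hubbard, A. E. & Robins, J. M. (2002). Locally efficient estimation of a multivariate survival function in longitudinal studies. *Journal of the American Statistical Association* 97, 494–507.

Wang, M.-C. & Chang, S.-H. (1999). Nonparametric estimation of a recurrent survival function. *Journal of the American Statistical Association* 94, 146–153.

Wang, W. & Wells, M. T. (1998). Nonparametric estimation of successive duration times under dependent censoring. *Biometrika* 85, 561–572.

Wu, Y. & Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.
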